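# The sample size needed for causal inference from treatment-control studies having many additional factors with unknown assignment mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a randomized treatment that is accompanied by $K$ further two-level factors. These are recorded, but are assigned with unknown probabilities that may differ between blocks of $n$ units. We determine how many units $N$ are needed to estimate the factorial main effect of the treatment when the potential outcomes are bounded and otherwise arbitrary. Let $D$ bound the Kullback–Leibler divergence between balanced assignment and the actual mechanism. If the mechanism is known, the threshold is $\log N=D$. We prove that if it is unknown, there is a sharp threshold at
$$\log N=D\,\beta\coth\beta,\qquad \cosh\beta=1+\frac{K}{2nD}.$$
Above the threshold, an explicit weighting estimator is uniformly consistent. Below it, no estimator is asymptotically better in the worst case than one that ignores the data. When each assignment probability is close to one half, we also find the exact exponent of the minimax error.

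## 1 Introduction

Consider a trial on $N$ units in which a two-level factor $A$ is randomized. Each unit must also receive one of two levels of each of $K$ further factors, and the experimenter does not control these choices. The estimand is the main effect of $A$, which averages the effect of $A$ uniformly over the $2^K$ combinations of the other factors (Dasgupta et al., 2015).

Pashley et al. (2022) studied this problem for one additional factor, assigned by Bernoulli trials with an unknown probability. In their situation I the level of that factor is not recorded, and the difference in means is generally biased. In their situation II it is recorded, and conditioning on the group sizes gives an unbiased estimator. With one factor, then, recording the assignment makes up for not knowing the mechanism.

Their motivation was the CORONIS trial, in which each hospital randomized three of five steps of a surgical procedure (CORONIS Collaborative Group, 2013). They left open the extensions to many factors, to several blocks, and to assignment probabilities that vary across units. We take the probabilities to vary by factor and by block, and ask how far recording can still replace knowledge of the mechanism.

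Table 1 shows the first difficulty. Most combinations are never observed, so there are no cell means to average. The margins are still available, and a unit can be weighted by the product over factors of $1/(2\times\text{observed frequency of its level})$. However, every factor adds noise to this product, even one that is in fact assigned by a fair coin.

**Table 1.** A block of four units with three additional factors.

| Unit | Factor 1 | Factor 2 | Factor 3 | Weight from the margins |
|---|---|---|---|---|
| 1 | + | + | − | 4/3 |
| 2 | + | − | + | 4/9 |
| 3 | + | + | + | 4/9 |
| 4 | − | − | + | 4/3 |

Earlier work has compared known and unknown mechanisms in other settings. In fixed dimension, estimating a smooth mechanism costs nothing asymptotically (Hirano et al., 2003), whereas without restrictions, knowing it can be indispensable (Robins and Ritov, 1997). Su et al. (2023) study weighting by a high-dimensional logistic model under strong overlap. Ma et al. (2021), Zeng et al. (2024) and Kramer et al. (2026) give minimax bounds for many unstructured treatments or covariate values. Closest to our question, Chatterjee and Diaconis (2018) show that importance sampling from a known distribution needs about $e^D$ draws, where $D$ is the Kullback–Leibler divergence. Aeckerle-Willems et al. (2026) give error bounds for sampling from an estimated proposal. To our knowledge, none of this work gives a sharp threshold over all estimators when the sampling distribution is unknown.

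We answer three questions:

1. How many units are necessary and sufficient?
2. Which estimator attains this number?
3. How quickly does the error decrease beyond it?

Our estimator reweights the terms of an unbiased power series. This idea appears in species extrapolation (Orlitsky et al., 2016) and in higher-order bias correction (Robins et al., 2008). Matching a linear estimator with a dual lower bound follows Donoho and Liu (1991) and Polyanskiy et al. (2017). The new step is a reduction of the factorial problem, in both directions and with no loss in the exponent, to a one-dimensional normal problem that can be solved exactly.

Section 2 gives the notation. Section 3 treats situation I, and Section 4 treats situation II and contains the main results. Section 5 evaluates the threshold numerically. The proofs are in the supplementary material.

## 2 Notation

### 2.1 Potential outcomes and the estimand

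The $N=nJ$ units form $J\ge1$ blocks of size $n$. Blocks may be hospitals, surgeons or covariate strata. Unit $i$ has fixed potential outcomes $Y_i(z_A,x)\in[0,1]$ for $z_A\in\{\pm1\}$ and $x\in\{\pm1\}^K$. Interactions of every order are allowed. The conditional effects and the main effect of $A$ are
$$\tau_i(x)=Y_i(+1,x)-Y_i(-1,x),\qquad \theta_A=\frac1N\sum_{i=1}^N 2^{-K}\sum_x\tau_i(x).$$

For $z\in\mathbb C^K$ and a function $f$ on $\{\pm1\}^K$, put
$$P_z(x)=\prod_{k}\frac{1+z_kx_k}{2},\qquad f[z]=\sum_x f(x)P_z(x).$$
For $z\in[-1,1]^K$, $P_z$ is the law of independent signs with means $z_k$. The polynomial $f[z]$ is affine in each coordinate, and $f[0]$ is the uniform average of $f$. We write $|z|$ for the Euclidean norm.

### 2.2 Assignment mechanisms and minimax errors

The levels $A_i$ come from balanced complete randomization, overall or within blocks, or from fair coins. We use only that the vector $(A_i)$ has mean zero and covariance matrix at most twice the identity.

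The levels $B_i\in\{\pm1\}^K$ of the additional factors are independent across units and independent of $(A_i)$. In block $j$ they have law $P_{\mu_j}$, so factor $k$ is at its high level with probability $(1+\mu_{jk})/2$. The case $J=K=1$ is the mechanism of Pashley et al. (2022). We observe $Y_i^{\rm obs}=Y_i(A_i,B_i)$.

The imbalance of a mechanism is
$$D(\mu)=\mathrm{KL}(P_0\,\|\,P_\mu)=-\tfrac12\sum_k\log(1-\mu_k^2).$$
We fix $\bar\mu\in(0,1)$ and allow all mechanisms with
$$|\mu_{jk}|\le\bar\mu,\qquad D(\mu_j)\le D\qquad\text{for all }j,k. \tag{1}$$
Without loss of generality $D\le-\frac K2\log(1-\bar\mu^2)$, the largest possible imbalance.

The minimax error is $\inf_{\hat\theta}\sup E|\hat\theta-\theta_A|$, where the supremum is over all potential outcomes and all mechanisms satisfying (1). We denote it by

- $\mathcal E_{\rm I}$ when only the pairs $(A_i,Y_i^{\rm obs})$ are observed;
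- $\mathcal E_{\rm II}$ when the $B_i$ are also observed;
- $\mathcal E_{\rm known}$ when, in addition, the $\mu_j$ are known.

The estimator $\hat\theta=0$ shows that each is at most 1.

Limits are taken as $N\to\infty$, with $n$, $K$ and $D$ depending on $N$. Throughout, we assume that **$n$ grows faster than every power of $\log N$**. We write $R=K/n$.

## 3 Inference on the main effect of factor $A$ when the additional factors are not recorded

Without the records, large imbalance makes estimation impossible at any sample size.

**Proposition 1 (Error in situation I).** *If $D\to\infty$, then $\mathcal E_{\rm I}\to1$.*

*Remark 1 (Knowing the mechanism does not help).* The proof uses a single mechanism. Hence knowledge of the mechanism cannot replace the records. The next section shows how far the records can replace that knowledge.

## 4 Inference on the main effect of factor $A$ when the additional factors are recorded

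Our benchmark is the following version of the theorem of Chatterjee and Diaconis (2018).

**Proposition 2 (Threshold for a known mechanism).** *Let $D\to\infty$ and fix $\gamma\in(0,1)$. Then $\mathcal E_{\rm known}\to0$ if $D\le(1-\gamma)\log N$, and $\mathcal E_{\rm known}\to1$ if $D\ge(1+\gamma)\log N$.*

We now describe the estimator for an unknown mechanism. Let
$$U_i=A_i(2Y_i^{\rm obs}-1)=\tau_i(B_i)+A_i\rho_i(B_i), \tag{2}$$
where $\rho_i(x)=Y_i(+1,x)+Y_i(-1,x)-1\in[-1,1]$. For scalars $\mu$ and $x$, define $\xi(\mu,x)=-\mu x/(1+\mu x)$. Then
$$(1+\mu x)\{1+t\,\xi(\mu,x)\}=1+(1-t)\mu x. \tag{3}$$

Within a block, let $\hat\mu_k$ be the observed mean of factor $k$, and let $\xi_{ik}=\xi(\hat\mu_k,B_{ik})$. Put
$$w_i(t)=\prod_k(1+t\xi_{ik})=\sum_d t^d e_d(\xi_i),$$
where $e_d$ is the elementary symmetric polynomial of degree $d$. At $t=0$ all weights equal one, as in the difference in means. At $t=1$ they are the weights of Table 1.

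By (3), if both levels of every factor occur, then $w_i(t)U_i$ has conditional mean $\tau_i[(1-t)\hat\mu]$ given the margins. Thus $t$ moves the mechanism along a line toward balance. Evaluating at $t=1$ removes the bias, but the terms of high degree are very noisy. We instead use
$$W_i=\sum_{d\le\log^2N}b_d\,\sqrt{d!}\;a^{-d}\,e_d(\xi_i), \tag{4}$$
where $a$ is a scale and the coefficients $b_d$ are given in Lemma 5. Given these coefficients, each weight takes $O(K\log^2N)$ arithmetic operations. The few factors that are visibly unbalanced are handled separately, by truncated inverse probability weights. Supplementary Material E gives the full definition.

Define
$$\cosh\beta=1+\frac{R}{2D},\qquad \Lambda=\Lambda(D,R)=D\,\beta\coth\beta. \tag{5}$$

**Theorem 1 (Threshold for an unknown mechanism).** *Let $D\to\infty$ and fix $\gamma\in(0,1)$.*

*(a) If $\Lambda\le(1-\gamma)\log N$, then $\mathcal E_{\rm II}\to0$, and the estimator based on (4) is uniformly consistent.*

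*(b) If $\Lambda\ge(1+\gamma)\log N$, then $\mathcal E_{\rm II}\to1$.*

*Remark 2 (Interpretation of Theorem 1 in special cases).* Ignorance of the mechanism multiplies the logarithm of the required sample size by $\beta\coth\beta$. This multiplier tends to one exactly when $K=o(nD)$. In that range, recording fully replaces knowledge on the logarithmic scale.

The fitted mechanism has imbalance of about $D+R/2$. Applying the rule of Chatterjee and Diaconis to it would therefore suggest the threshold $D+R/2$. The true threshold is always smaller:
$$\Lambda\le D+R/3,\qquad\text{and}\qquad \Lambda\sim D\log(R/D)\quad\text{as }R/D\to\infty.$$
So the cost of estimating the mechanism eventually grows only logarithmically with the number of factors per unit.

### 4.1 The rate of convergence

Let $\mathcal E^*_{\rm II}$ be the minimax error in situation II under the further restriction $|\mu_{jk}|\le n^{-1/10}$. Here the imbalance comes from many small departures from one half. These are the mechanisms responsible for the gap between Proposition 2 and Theorem 1. For $0\le\alpha\le1/2$, put
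$$\Psi(\alpha)=\Big(D+\frac R2\Big)\frac{\sinh(\alpha\beta)}{\sinh((1-\alpha)\beta)}.$$

**Theorem 2 (Exponent of the minimax error).** *Suppose that $n\ge\sqrt N$, $1\le D\le\log N$, $R\to\infty$, and $cD\le R\le(\log N)^C$ for some constants $c,C>0$. Then*
$$\log\mathcal E^*_{\rm II}=-\max_{0\le\alpha\le1/2}\{\alpha\log N-\Psi(\alpha)\}+o(\log N).$$

*Remark 3 (Interpretation of Theorem 2).* The slope $\Psi'(0)$ equals $\Lambda$, in agreement with Theorem 1. The choice $\alpha=1/2$ gives $e^{D+R/2}/\sqrt N$, which is the variance-based bound for the weights of Table 1.

The theorem also covers bounded imbalance. If $D$ is fixed and $K=n(\log N)^b$ with $b>0$, then
$$\mathcal E^*_{\rm II}=N^{-\min\{1/2,\;1/(2b)\}+o(1)}.$$
With a known mechanism the error would be $O(N^{-1/2})$ for every $K$.

## 5 Numerical illustration

Table 2 solves $\Lambda=\log N$ for the largest number of factors that can be tolerated. It evaluates the asymptotic formula and is not a simulation.

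**Table 2.** Critical value of $K/(n\log N)$.

| $D/\log N$ | Suggested by $D+R/2=\log N$ | True value (Theorem 1) |
|---|---|---|
| 0.90 | 0.2 | 0.32 |
| 0.50 | 1.0 | 2.47 |
| 0.25 | 1.5 | 13.1 |
| 0.10 | 1.8 | 2202 |

When the imbalance uses up most of $\log N$, little room remains for estimating the mechanism. When the imbalance is moderate, far more factors can be handled than the fitted imbalance suggests.

## 6 Discussion

For large imbalance and recorded assignments, there are three regimes. If $\log N<D$, the main effect cannot be estimated even with a known mechanism. If $D<\log N<\Lambda$, it can be estimated with a known mechanism but not with an unknown one. If $\log N>\Lambda$, the records suffice.

The lower bound uses a hierarchical model of the kind that Pashley et al. (2022) suggested for multi-site trials. The assignment probabilities are drawn from a truncated symmetric beta distribution, and $1/\cosh\beta$ is essentially its shrinkage factor. The bound holds even if that distribution is known, so pooling information across blocks cannot improve the threshold.

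The results are asymptotic and concern the worst case. The middle regime requires more factors than units per block, so it does not arise in a trial with as few factors as CORONIS. We have also assumed that the additional factors are assigned independently, with probabilities that are constant within blocks. Dependent factors, blocks of bounded size and the width of the transition remain to be studied.

# Supplementary Material

Throughout, $\varepsilon\in(0,1/4]$ and $\beta_0>0$ are fixed, $N$ is large, $\delta=n^{-1/10}$, and $Z$ is standard normal with density $\varphi$. Constants $c,C>0$ may depend on fixed quantities such as $\varepsilon$, $\beta_0$ and $\bar\mu$. We write $\tilde O(x)$ for a quantity bounded by $x$ times a fixed power of $\log N$. By our assumption on $n$, we have $\tilde O(n^{-c})=o(1)$, and $e^{-n^c}$ is smaller than every fixed power of $1/N$. The coefficient of $t^d$ in a polynomial $F$ is $[t^d]F$.

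## A Properties of products and multilinear polynomials

The first lemma uses the tensorization argument for hypercontractivity (O'Donnell, 2014, Chapters 9–10).

**Lemma 1.** *Let $m\in(-1,1)^K$ and $\sigma_k^2=1-m_k^2$, and let $f$ be real with $\sum_xf(x)^2P_m(x)\le1$. Let $q\ge2$ and $0\le s\le\varepsilon/2$. Let $\eta_1,\dots,\eta_K$ be independent, centered, complex random variables with*
$$\|x+y\eta_k\|_q^2\le|x|^2+s\sigma_k^2|y|^2\qquad(x,y\in\mathbb C).$$
*For $h\in\mathbb C^K$, put $E_h=\exp\{(1-\varepsilon)^{-1}\sum_k|h_k|^2/\sigma_k^2\}$. Then $\|f[m+h+\eta]\|_q^2\le E_h$. When $q=2$, also $\operatorname{Var}f[m+h+\eta]\le(2s/\varepsilon)E_h$.*

*Proof.* Expand $f$ in the orthonormal basis $\prod_{k\in S}(x_k-m_k)/\sigma_k$ of $L^2(P_m)$. Its coefficients satisfy $\sum_S f_S^2\le1$, and
$$f[m+h+\eta]=\sum_Tc_T\prod_{k\in T}\frac{\eta_k}{\sigma_k},\qquad c_T=\sum_{S\supseteq T}f_S\prod_{k\in S\setminus T}\frac{h_k}{\sigma_k}.$$
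If $F_0,F_1$ are independent of $\eta_k$, the hypothesis and the triangle inequality in $L^{q/2}$ give
$$\|F_0+F_1\eta_k/\sigma_k\|_q^2\le\|F_0\|_q^2+s\|F_1\|_q^2.$$
By induction, $\|f[m+h+\eta]\|_q^2\le\sum_Ts^{|T|}|c_T|^2$.

Put $u=1-\varepsilon$. By Cauchy–Schwarz, $|c_T|^2\le E_h\sum_{S\supseteq T}f_S^2u^{|S\setminus T|}$. The sum over $T$ is therefore at most $E_h\sum_Sf_S^2(u+s)^{|S|}\le E_h$. For the variance, omit $T=\emptyset$ and use
$$(u+s)^l-u^l\le sl(u+s)^{l-1}\le s/(1-u-s)\le2s/\varepsilon.\qquad∎$$

Call a real random variable $X$ *$v$-sub-Gaussian* if $Ee^{tX}\le e^{vt^2/2}$ for all real $t$.

**Lemma 2.** *Let $X$ be $v$-sub-Gaussian.*

*(a) For $0\le t<1/(2v)$, $Ee^{tX^2}\le(1-2tv)^{-1/2}$. Hence a sum of $K$ independent copies of $X^2$ exceeds $(1+\varepsilon/2)Kv$ with probability at most $e^{-cK}$.*

*(b) For $q\ge2$ and $x,y\in\mathbb C$, $\|x+yX\|_q^2\le|x|^2+Cqv|y|^2$.*

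*(c) A variable with density $e^{-V}$ on an interval, where $V''\ge1/v$, is $v$-sub-Gaussian after centering.*

*Proof.* (a) Write $e^{tX^2}=E_Ze^{\sqrt{2t}XZ}$, and then apply Chernoff's bound.

(b) The standard bound $\|X\|_q^2\le Cqv$ settles the case $x=0$. Otherwise take $x=1$ and put $s=qv|y|^2$. If $s>1/4$, the same bound and the triangle inequality suffice. If $s\le1/4$, use $|1+yX|^2\le\exp(2X\operatorname{Re}y+|y|^2X^2)$. Cauchy–Schwarz and (a) give
$$E|1+yX|^q\le e^{qs}(1-2s)^{-1/4}\le e^{2qs}.$$
Hence $\|1+yX\|_q^2\le e^{4s}\le1+8s$.

(c) By Brascamp and Lieb (1976), any such density has variance at most $v$. This applies to every exponential tilt, so the cumulant generating function has second derivative at most $v$. ∎

**Lemma 3.** *For real $\omega,y_1,\dots,y_K$, with $\Sigma_1=\sum y_k$ and $\Sigma_2=\sum y_k^2$,*
$$\Big|\prod_k(1+i\omega y_k)-e^{i\omega\Sigma_1+\omega^2\Sigma_2/2}\Big|\le C|\omega|^3e^{\omega^2\Sigma_2/2}\sum_k|y_k|^3.$$

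*Proof.* For real $y$, the number $(1+iy)e^{-iy-y^2/2}$ has modulus at most one and differs from one by at most $C|y|^3$. Apply this to each $\omega y_k$ and telescope the product. ∎

## B A one-dimensional normal problem

Let $\beta\ge\beta_0$, $r=1/\cosh\beta$ and $\lambda=\sqrt{\coth\beta}$, so that $1\le\lambda\le C$. Let $H_d$ be the Hermite polynomials that are orthonormal for $\varphi$. For a function $g$, put
$$g_d=E\{g(Z)H_d(Z)\},\qquad Q(g)=\sum_d r^dg_d^2.$$
For bounded or polynomial $g$ we have $Eg(y+Z)=\sum_dg_dy^d/\sqrt{d!}$.

Let $\mathcal K$ be the operator on $L^2(\mathbb R,dx)$ whose kernel is the standard bivariate normal density with correlation $r$. Then $\langle g,\mathcal Kg'\rangle=\sum_d r^dg_dg'_d$ for $g,g'\in L^2(dx)$.

Let $h_l$ be the orthonormal Hermite functions on $\mathbb R$. They satisfy $|h_l|\le1$ (Indritz, 1961) and Mehler's formula: for $0<z<1$,
$$\sum_lz^lh_l(x)h_l(y)=\frac{1}{\sqrt{\pi(1-z^2)}}\exp\Big\{-\frac{1-z}{1+z}\frac{(x+y)^2}{4}-\frac{1+z}{1-z}\frac{(x-y)^2}{4}\Big\}. \tag{6}$$
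Put $\psi_l(x)=\sqrt\lambda\,h_l(\lambda x)$. For $a>0$, let
$$u_l=\langle\varphi(\cdot-a),\psi_l\rangle,\qquad S_a(z)=\sum_lu_l^2z^l,\qquad M_a=\tfrac12a^2\coth\beta.$$

**Lemma 4.** *(a) $\mathcal K\psi_l=\kappa e^{-\beta l}\psi_l$, where $1/4\le\kappa\le1/2$.*

*(b) For $|z|<e^{2\beta}$,*
$$S_a(z)=\frac{\lambda}{\sqrt\pi(1+\lambda^2)\sqrt{1-e^{-4\beta}z^2}}\exp\Big\{\frac{a^2}{2}\,\frac{(1+e^{-2\beta})(z-1)}{1-e^{-2\beta}z}\Big\}.$$
*In particular, for $0\le\alpha\le1/2$,*
$$\tfrac12\log S_a(e^{2\alpha\beta})=\frac{a^2}{2}\cosh\beta\,\frac{\sinh(\alpha\beta)}{\sinh((1-\alpha)\beta)}+O(1). \tag{7}$$

*(c) There are constants $0<z_-<1<z_+\le e^{\beta_0}$ such that $z_\pm^{-(1\pm\varepsilon)M_a}S_a(z_\pm)\le Ce^{-ca^2}$.*

*Proof.* (a) Take $z=e^{-\beta}$ in (6), with arguments $\lambda x$ and $\lambda y$. We have
$$\lambda^2\tanh(\beta/2)=\frac1{1+r},\qquad \lambda^2\coth(\beta/2)=\frac1{1-r}.$$
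So the exponent is that of the bivariate normal density. Comparing constants gives $\kappa=\sqrt{1+e^{-2\beta}}/(2\sqrt\pi)$.

(b) For $0<z<1$, $S_a(z)$ is the expectation of $\sum_lz^l\psi_l(X)\psi_l(X')$, where $X,X'$ are independent $N(a,1)$. Their sum and difference are independent. With $t=(1-z)/(1+z)$, formula (6) gives
$$S_a(z)=\frac{\lambda}{\sqrt{\pi(1-z^2)(1+\lambda^2t)(1+\lambda^2/t)}}\exp\Big\{-\frac{a^2\lambda^2t}{1+\lambda^2t}\Big\}.$$
Substituting $(\lambda^2-1)/(\lambda^2+1)=e^{-2\beta}$ gives the stated expression. It is analytic for $|z|<e^{2\beta}$, so the power series converges to it there.

(c) For $0<z\le e^\beta$, differentiation gives
$$\frac{zS_a'(z)}{S_a(z)}=\frac{a^2}{2}\,\frac{(1-e^{-4\beta})z}{(1-e^{-2\beta}z)^2}+\frac{e^{-4\beta}z^2}{1-e^{-4\beta}z^2}. \tag{8}$$
Near $z=1$ this equals $M_a\{1+O(|z-1|)\}+O(1)$, uniformly in $\beta\ge\beta_0$. Integrate with respect to $\log z$, starting from $S_a(1)=1/(2\sqrt\pi)$, and take $z_\pm$ close enough to one. ∎

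For a sequence $b=(b_d)$, define
$$\|b\|^2=\sum_db_d^2r^{-d},\qquad \operatorname{err}(b)=\sup_{|g|\le1}\Big|Eg(a+Z)-\sum_db_dg_d\Big|.$$

**Lemma 5 (Coefficients of the estimator).** *For $M\ge0$, let $b_d=\int H_d(x)\sum_{l\le M}u_l\psi_l(x)\,dx$. Then, for $1<z\le e^\beta$,*
$$\|b\|^2\le4e^{\beta M}z^{-M}S_a(z),\qquad \operatorname{err}(b)^2\le\frac{C(M+2)}{(1-1/z)^2}\,z^{-M}S_a(z).$$

*Proof.* Let $G=\kappa^{-1}\sum_{l\le M}e^{\beta l}u_l\psi_l$. Then $\mathcal KG=\sum_{l\le M}u_l\psi_l$ and $b_d=r^dG_d$. Thus
$$\|b\|^2=\langle G,\mathcal KG\rangle=\kappa^{-1}\sum_{l\le M}e^{\beta l}u_l^2\le4(e^\beta/z)^MS_a(z).$$
For bounded $g$ we have $\sum_db_dg_d=\int g\,\mathcal KG$. Hence $\operatorname{err}(b)\le\sum_{l>M}|u_l|\,\|\psi_l\|_1$. Also $\|\psi_l\|_1^2\le\pi\int(1+x^2)\psi_l^2\le C(l+1)$. Cauchy–Schwarz now gives $\operatorname{err}(b)^2\le CS_a(z)\sum_{l>M}(l+1)z^{-l}$, which implies the claim. ∎

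## C Bias and variance of the weights

Consider $n'\in[n/2,n]$ units of one block and at most $K\le N^3$ factors, all with $|\mu_k|\le2\delta$. Let $\hat\mu_k$ be the observed means over these units. To avoid extreme margins, put
$$\hat\mu_k^\circ=\hat\mu_k1\{|\hat\mu_k|\le3\delta\},\qquad \xi_{ik}=\xi(\hat\mu_k^\circ,B_{ik}),$$
and define $W_i$ by (4).

**Proposition 3.** *Suppose that $\beta\ge\beta_0$, $1\le a\le\log N$, and*
$$a^2\ge(1+2\varepsilon)|\mu|^2,\qquad a^2/r\ge(1+2\varepsilon)(|\mu|^2+K/n'). \tag{9}$$
*Let $|f_i|\le1$, let $\bar f$ be the average of the $f_i$, and let $T=\sum_iW_if_i(B_i)/n'$. Then*
$$EW_i^2=\tilde O(\|b\|^2),\qquad \operatorname{Var}T=\tilde O(\|b\|^2/n),$$
$$|ET-\bar f[0]|\le C\operatorname{err}(b)+N^{-3}(1+\|b\|).$$

*Proof.* Let $\mu^\circ=E\hat\mu^\circ$. By Hoeffding's inequality, $P(|\hat\mu_k|>3\delta)\le2e^{-n'\delta^2/2}$. Hence
$$\sum_k|\mu_k^\circ-\mu_k|\le N^{-4},\qquad \operatorname{Var}\hat\mu_k^\circ\le2/n'.$$
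Put $\hat F(t)=\sum_iw_i(t)f_i(B_i)/n'$. Given the margins, the columns of the matrix $(B_{ik})$ are independent random permutations, and each row has law $P_{\hat\mu}$. By (3) and the independence of the margins,
$$E\{\hat F(t)\mid\hat\mu\}=\bar f[\hat\mu-t\hat\mu^\circ],\qquad F(t):=E\hat F(t)=\bar f[\mu-t\mu^\circ].$$

*Second moments.* Given the margins, the $\xi_{ik}$ in a fixed row are independent and centered, with variances $(\hat\mu_k^\circ)^2/\{1-(\hat\mu_k^\circ)^2\}$. So, for complex $t$,
$$E|w_i(t)|^2\le\exp\Big\{\frac{|t|^2(|\mu|^2+K/n')}{1-9\delta^2}\Big\}\le e^{|t|^2a^2/r}. \tag{10}$$

Next we bound the conditional variance, as for Latin hypercube samples (Owen, 1997). Expand a function of a row in products of its standardized nonconstant coordinates. Products over different sets of coordinates are uncorrelated, whether in the same row or in different rows. Products over the same set $S\neq\emptyset$ in different rows have correlation $(-1/(n'-1))^{|S|}$. Each resulting correlation matrix has norm at most 2. Hence
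$$E\operatorname{Var}\{\hat F(t)\mid\hat\mu\}\le 2e^{|t|^2a^2/r}/n'.$$

For the variance of the conditional mean, apply Lemma 1 with
$$q=2,\quad m=\mu,\quad h=-t\mu^\circ,\quad \eta=(\hat\mu-\mu)-t(\hat\mu^\circ-\mu^\circ).$$
For $|t|\le\log N$ we may take $s=\tilde O(1/n)$. Since $(1+2\varepsilon)(1-\varepsilon)>1$, condition (9) gives $E_h\le e^{|t|^2a^2}$. Therefore
$$\operatorname{Var}\hat F(t)=\tilde O(1/n)\,e^{|t|^2a^2/r}\qquad(|t|\le\log N). \tag{11}$$

For $1\le d\le\log^2N$, apply Cauchy's formula on the circle $|t|^2=dr/a^2$. For $d=0$, evaluate at $t=0$. Since $d!(e/d)^d\le3\sqrt{d}$, (10) and (11) give
$$E\{\sqrt{d!}\,a^{-d}e_d(\xi_i)\}^2=\tilde O(r^{-d}),\qquad \operatorname{Var}\{\sqrt{d!}\,a^{-d}[t^d]\hat F\}=\tilde O(r^{-d}/n).$$
Cauchy–Schwarz over $d\le\log^2N$ proves the first two claims.

*Bias.* Define the real polynomial $g(y)=EF((y+iZ)/a)$. For an independent copy $Z'$ of $Z$, all positive integer moments of $Z'+iZ$ vanish. So $Eg(y+Z)=F(y/a)$, and consequently
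$$Eg(a+Z)=F(1)=\bar f[0]+O(N^{-4}),\qquad ET=\sum_{d\le\log^2N}b_dg_d.$$

To bound $g$, note that $|\bar f[z]|\le\prod_k(|1+z_k|+|1-z_k|)/2$. The $k$th factor is always at most $e^{|z_k|^2/2}$. If $|\operatorname{Re}z_k|<1$, it is also at most
$$1+\frac{(\operatorname{Im}z_k)^2}{2\{1-(\operatorname{Re}z_k)^2\}}.$$
Take $z=\mu-(y+iZ)\mu^\circ/a$ and $y_0=n^{1/20}$. For $|y|\le y_0$ we have $\max_k|\operatorname{Re}z_k|=o(1)$. Using (9) and $Ee^{(1-\varepsilon)Z^2/2}=\varepsilon^{-1/2}$, we obtain
$$|g(y)|\le\varepsilon^{-1/2}\quad(|y|\le y_0),\qquad |g(y)|\le\varepsilon^{-1/2}e^{(1-\varepsilon)(|y|+a)^2/2}\quad(y\in\mathbb R).$$

The Hermite recurrence gives $|H_d(y)|\le(1+|y|)^d$. Thus replacing $g$ by $g1_{[-y_0,y_0]}$ changes $Eg(a+Z)$, and each $g_d$ with $d\le\log^2N$, by at most $e^{-cy_0^2}$. The truncated function is bounded by $\varepsilon^{-1/2}$, so the definition of $\operatorname{err}(b)$ applies to it. Its terms with $d>\log^2N$ contribute at most $C\|b\|r^{(\log^2N)/2}$. This proves the last claim. ∎

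## D A lower bound for all estimators

We first describe the random potential outcomes used in the lower bounds. Given functions $f_j:\{\pm1\}^K\to[-1,1]$, draw independent signs $\zeta_i(x)$ with mean $f_j(x)$ for the units $i$ of block $j$. Set
$$Y_i(z_A,x)=\{1+z_A\zeta_i(x)\}/2.$$
We call this a *random table with means $f_j$*. Here $\tau_i=\zeta_i$ and $U_i=\zeta_i(B_i)$. The data are equivalent to $(A,B,U)$, with $A$ independent of $(B,U)$. Moreover, $\theta_A$ is within $N^{-1/2}$ of $J^{-1}\sum_jf_j[0]$ in $L^2$.

We also use Le Cam's two-point bound. Suppose that two priors give data laws $\mathbb P_\pm$, and that $E_\pm|\theta_A\mp\vartheta|\le\Delta$ for a number $\vartheta$. Then every estimator has average error at least
$$|\vartheta|\{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\}-\Delta. \tag{12}$$

**Proposition 4.** *Let $\beta$ be given by (5) and let $a^2=2D$. Suppose that $1\le D\le2\log N$, $\beta\ge\beta_0$ and $D\beta\to\infty$. There is a deterministic $a_*=(1-\varepsilon+o(1))a$ with the following property. If $g$ is a real linear combination of the $\psi_l$ with $l=O(\log N)$, and*
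$$\|g\|_2=O(1),\qquad |g|\le1,\qquad Q(g)\le N^{-1-\varepsilon},$$
*then*
$$\mathcal E^*_{\rm II}\ge(1-o(1))\,|Eg(a_*+Z)|-\tilde O(N^{-1/2}+K^{-1}).$$

*Proof.* We have $K/n=2D(\cosh\beta-1)\ge D\beta^2\to\infty$. So quantities of order $4^nN^Ce^{-cK}$ are smaller than every fixed power of $1/N$. We call them negligible.

*Step 1: the prior on mechanisms.* Put $v=(1-\varepsilon)a^2/K$. By (5), $nv\le1/(\cosh\beta-1)$, and so
$$\frac{nv}{1+nv}\le r,\qquad nv\le Cr. \tag{13}$$
Draw all $\mu_{jk}$ independently from the density proportional to $(1-\mu^2)^{1/(2v)}$ on $[-\delta,\delta]$. By Lemma 2(c) they are $v$-sub-Gaussian. Since $\delta^2/v\to\infty$, dominated convergence gives $E\mu_{jk}^2\sim v$.

We now drop the block index. By Lemma 2(a), the event
$$\mathcal G=\{|\mu|^2\le(1-\varepsilon/2)a^2\}$$
fails with probability at most $e^{-cK}$. On $\mathcal G$ we have $D(\mu)\le D$, so the mechanism is admissible.

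*Step 2: the potential outcomes.* Write $g(y)=\int\hat g(\omega)e^{i\omega y}d\omega$. Formula (6) with $z=1/2$ and $x=y$ gives $|h_l(y)|\le C2^{l/2}e^{-y^2/6}$. The $h_l$ are eigenfunctions of the Fourier transform. So we may choose $\Omega^2=C_0\log N$ with $\int_{|\omega|>\Omega}|\hat g|\le N^{-2}$. Cauchy–Schwarz then gives $\|\hat g\|_1=\tilde O(1)$.

Let $g^\circ(y)=\int_{-\Omega}^\Omega\hat g(\omega)e^{i\omega y}d\omega$, and define the real function
$$f_\mu(x)=\int_{-\Omega}^{\Omega}\hat g(\omega)e^{-\omega^2/2}\prod_k\Big\{1+\frac{i\omega}{a}\xi(\mu_k,x_k)\Big\}\,d\omega. \tag{14}$$
Apply Lemma 3 with $y_k=\xi(\mu_k,x_k)/a$. On $\mathcal G$ we have $\Sigma_2\le1$ and $\max|y_k|\le2\delta$. Hence, uniformly in $x$,
$$f_\mu(x)=Eg\big(\Sigma_1+\sqrt{1-\Sigma_2}\,Z\big)+o(1).$$
So there are numbers $c_N\le1$ with $c_N\to1$ such that $f^*_\mu=c_N1_{\mathcal G}f_\mu$ is bounded by one. Let $\mathbb P_\pm$ be the data laws for random tables with means $\pm f^*_{\mu_j}$.

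*Step 3: the estimand.* Averaging (14) uniformly over $x$ replaces $\xi(\mu_k,x_k)/a$ by
$$\bar y_k=\frac{\mu_k^2}{a(1-\mu_k^2)}.$$
Put $a_*=E\sum_k\bar y_k=(1-\varepsilon+o(1))a$ and $G(y)=Eg(y+Z)$. By Lemma 3, on $\mathcal G$,
$$f_\mu[0]=G\Big(\sum_k\bar y_k\Big)+\tilde O\Big(\sum_k\bar y_k^2\Big)+O(N^{-2}).$$
Also $\operatorname{Var}\sum\bar y_k\le E\sum\bar y_k^2\le Ca^2/K$, and $|G'|,|G''|\le2$. Thus $G(\sum\bar y_k)$ has mean $G(a_*)+\tilde O(1/K)$ and variance $\tilde O(1/K)$. Averaging over the independent blocks, and using $JK\ge N$, gives
$$E_\pm|\theta_A\mp c_NG(a_*)|=\tilde O(N^{-1/2}+K^{-1}). \tag{15}$$

*Step 4: a posterior moment bound.* Fix a unit $i$. Let $\nu$ be the posterior of $\mu$ given only the assignments $B_{-i}$ of the other $n-1$ units in its block, and let $m$ be its mean. This posterior is a product measure. The likelihood is log-concave, so Lemma 2(c) shows that each $\mu_k-m_k$ is $v$-sub-Gaussian under $\nu$.

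Let $X_k=\sum_{l\ne i}B_{lk}$. Given $X_k$ and $|\mu_k|=y$, the mean of $\mu_k$ is $y\tanh(X_k\operatorname{artanh}y)$, whose modulus increases with $y$. Truncating the prior to $[-\delta,\delta]$ therefore reduces the modulus of the posterior mean. Beta conjugacy for the untruncated prior gives
$$|m_k|\le|X_k|/(n+1/v).$$
Marginally, the $X_k$ are independent and $(n+n^2v)$-sub-Gaussian. By (13), $X_k/(n+1/v)$ is then $rv$-sub-Gaussian. By Lemma 2(a), the event
$$\mathcal M=\{|m|^2\le(1-\varepsilon/2)ra^2\}$$
fails with probability at most $e^{-cK}$.

Put $q=4n/(\varepsilon\log N)$. We claim that on $\mathcal M$, uniformly over real $\chi$ with $\sum_x\chi(x)^2P_m(x)\le1$,
$$\Big\|\sum_x\chi(x)f_\mu(x)P_\mu(x)\Big\|^2_{L^q(\nu)}=\tilde O(N^{-1-\varepsilon}). \tag{16}$$

By (3) and (14), the function inside the norm equals $\sum_d\Gamma_d\,[t^d]\chi[(1-t)\mu]$, where
$$\Gamma_d=a^{-d}\int_{-\Omega}^\Omega\hat g(\omega)e^{-\omega^2/2}(i\omega)^d\,d\omega=a^{-d}\sqrt{d!}\,g_d^\circ.$$
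Let $M=C_1(\log N)/\beta$, with $C_1$ a large constant, and let $|t|^2\le M/(ra^2)$. Apply Lemma 1 with $\varepsilon/4$ in place of $\varepsilon$, with $h=-tm$, and with $\eta=(1-t)(\mu-m)$. By Lemma 2(b) and (13), its hypothesis holds with
$$s=Cqv(1+|t|^2)\le\frac{C}{\log N}\Big(1+\frac M{a^2}\Big)=O\Big(\frac1{\log N}+\frac1{D\beta}\Big)=o(1).$$
Therefore, on $\mathcal M$,
$$\|\chi[(1-t)\mu]\|_{L^q(\nu)}^2\le e^{|t|^2ra^2}.$$

For $d\le M$, use Cauchy's formula on the circle $|t|^2=d/(ra^2)$. The $L^q$ norms of these terms sum to at most
$$\sum_{d\le M}|g_d^\circ|\sqrt{d!}\,(er/d)^{d/2}=\tilde O\big(Q(g^\circ)^{1/2}\big),$$
and $Q(g^\circ)^{1/2}\le Q(g)^{1/2}+N^{-2}$.

For $d>M$, use the circle $|t|^2=M/(ra^2)$ and the bound $|\Gamma_d|\le\|\hat g\|_1(\Omega/a)^d$. The $d$th term has norm at most $\|\hat g\|_1(er\Omega^2/M)^{d/2}$. Since $\beta r\le2e^{-\beta/2}$, we have $er\Omega^2/M\le e^{-\beta/2}$ when $C_1\ge2eC_0$. These terms then sum to $\tilde O(N^{-C_1/4})$. Taking also $C_1\ge4$ proves (16).

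*Step 5: the two data laws are close.* The outcomes also carry information about $\mu$, and they destroy the product form of the posterior. We reveal them one at a time and control their effect by Hölder's inequality.

Let $\mathbb P_0$ give $B$ its marginal law under the prior, and make the $U_i$ independent fair signs, independent of $B$. Work in one block and with $\mathbb P_+$; the argument for $\mathbb P_-$ is the same. Define
$$\Pi_i(\mu)=\prod_{l\le i}\{1+U_lf^*_\mu(B_l)\}\in[0,2^n],\qquad L_i=\int\Pi_i(\mu)\,P(d\mu\mid B).$$
Then $L_0=1$, and $L_n$ is the likelihood ratio of the block. Under $\mathbb P_0$, the sequence $(L_i)$ is a martingale as the $U_i$ are revealed.

With $\nu$ and $m$ as in Step 4, the law of $B_i$ given $B_{-i}$ is $P_m$. By Bayes' formula,
$$L_i-L_{i-1}=U_i\,\frac{E_\nu\{\Pi_{i-1}(\mu)f^*_\mu(B_i)P_\mu(B_i)\}}{P_m(B_i)}. \tag{17}$$

The increment is at most $2^n$ in modulus, so $\mathcal M^c$ makes a negligible contribution to its second moment. We may also replace $f^*_\mu$ by $c_Nf_\mu$. Indeed, by Jensen's inequality, the squared $L^2$ error of this replacement is at most $4^nE\{f_\mu(B_i)^21_{\mathcal G^c}\}$. By (14), $|f_\mu|\le\|\hat g\|_1e^{\Omega^2|\mu|^2/a^2}$. Lemma 2(a) then gives $Ef_\mu(B_i)^4\le N^C$, so the error is negligible by Cauchy–Schwarz.

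After this replacement, condition on $B_{-i}$ and $U$, and suppose that $\mathcal M$ holds. By duality, the $L^2(P_m)$ norm of (17), as a function of $B_i$, is at most
$$\sup_\chi E_\nu\Big\{\Pi_{i-1}(\mu)\sum_x\chi(x)f_\mu(x)P_\mu(x)\Big\},$$
where $\chi$ ranges over the unit ball of $L^2(P_m)$. Apply Hölder's inequality and (16). With $q'=q/(q-1)$,
$$\|\Pi_{i-1}\|_{L^{q'}(\nu)}^2\le4^{n/q}(E_\nu\Pi_{i-1})^{2/q'}\le N^{\varepsilon/2}\{1+(E_\nu\Pi_{i-1})^2\}.$$
Since $\Pi_{i-1}$ does not involve $B_i$, we have $E_\nu\Pi_{i-1}=E_0(L_{i-1}\mid B_{-i},U)$. Jensen's inequality and $E_0L_{i-1}^2\ge1$ now give
$$E_0L_i^2=E_0L_{i-1}^2+E_0(L_i-L_{i-1})^2\le(1+N^{-1-\varepsilon/3})\,E_0L_{i-1}^2.$$

Iterate over the units and multiply over the independent blocks. The full likelihood ratio has second moment at most $(1+N^{-1-\varepsilon/3})^N\to1$. Hence $\mathrm{TV}(\mathbb P_\pm,\mathbb P_0)\to0$.

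Estimators may be clipped to $[-1,1]$, so the inadmissible mechanisms change the average error by at most $2Je^{-cK}$. The result follows from (12) and (15). ∎

## E Proofs of the results in Sections 3 and 4

Let $V_\mu(x)=P_0(x)/P_\mu(x)$. If the $|\mu_k|$ are bounded away from one, then under the uniform law $P_0$,
$$E\log V_\mu=D(\mu),\qquad \operatorname{Var}\log V_\mu=\sum_k\operatorname{artanh}^2\mu_k\le CD(\mu). \tag{18}$$

### Proof of Propositions 1 and 2

For the lower bounds, give every block the same $\mu$, with equal coordinates and $D(\mu)=D$. Let $\mathcal X=\{x:V_\mu(x)\ge e^{(1-\varepsilon)D}\}$. By (18) and Chebyshev's inequality, $P_0(\mathcal X)\to1$. Also $P_\mu(\mathcal X)\le e^{-(1-\varepsilon)D}$.

For Proposition 1, take random tables with means $\pm\{1_{\mathcal X}-P_\mu(\mathcal X)\}$. Under both, the $U_i$ are independent fair signs, while $\theta_A\to\pm1$. Apply (12).

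For the second part of Proposition 2, take means $\pm1_{\mathcal X}$. For small $\varepsilon$, the probability that some $B_i$ lies in $\mathcal X$ tends to zero. Apply (12) again.

For the first part, average the $U_i$ with weights $V_{\mu_j}(B_i)1\{V_{\mu_j}(B_i)\le e^{(1+\varepsilon)D}\}$. By (18) the bias is $o(1)$. By (2) the variance is at most $3e^{(1+\varepsilon)D}/N$, which tends to zero for small $\varepsilon$. ∎

### Proof of Theorem 1(a)

*Properties of $\Lambda$.* The function $(\beta\coth\beta-1)/\beta^2=\sum_{l\ge1}2/(\beta^2+\pi^2l^2)$ decreases, and $(\cosh\beta-1)/\beta^2$ increases. Hence
$$\frac{\Lambda-D}{R}=\frac{\beta\coth\beta-1}{2(\cosh\beta-1)}$$
decreases in $\beta$ from the limit $1/3$ at zero. It follows that, for $y\ge0$,
$$\Lambda(D,R)+y\le\Lambda(D+y,R),\qquad \Lambda(D,R+y)\le\Lambda(D,R)+y/3. \tag{19}$$
Also $\Lambda$ is homogeneous of degree one, and $\Lambda\ge\max(D,D\beta)$. The hypothesis therefore implies $D\le\log N$ and $K\le2nDe^\beta\le N^3$.

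*Separating the unbalanced factors.* In each block, set aside the first $\lfloor n^{9/10}\rfloor$ units, and let $\tilde\mu$ be the mean of their assignments. By Hoeffding's inequality, with probability tending to one,
$$|\tilde\mu_k-\mu_k|\le n^{-2/5}\qquad\text{for all factors in all blocks.}$$
We condition on assignments of these units for which this holds. The remaining units keep their original law.

In a given block, let $I=\{k:|\tilde\mu_k|>\delta\}$. Outside $I$ we have $|\mu_k|\le2\delta$. Inside $I$ we have $|\mu_k|\ge\delta/2$, so $|I|\le8D/\delta^2$ and $|I|n^{-2/5}\to0$. Consequently, uniformly in $x$ and in the block,
$$V_{\tilde\mu_I}(x)/V_{\mu_I}(x)\to1,\qquad \tilde D:=D(\tilde\mu_I)=D(\mu_I)+o(1).$$

For each remaining unit, let $V_i=V_{\tilde\mu_I}(B_{i,I})$ if this is at most $e^{\tilde D+\varepsilon D}$, and let $V_i=0$ otherwise. Define $f_i(B_{i,I^c})=E\{V_i\tau_i(B_i)\mid B_{i,I^c}\}$. By (18), the truncation removes a set of uniform probability $o(1)$. Hence
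$$|f_i|\le2,\qquad f_i[0]=\tau_i[0]+o(1),\qquad EV_i^2\le2e^{\tilde D+\varepsilon D}. \tag{20}$$

*Weighting the other factors.* Put
$$D'=D-\tilde D+3\varepsilon D,\qquad R'=(1+3\varepsilon)R+\varepsilon D.$$
Define $\beta'$ from $(D',R')$ by (5). It is bounded below by a constant depending on $\varepsilon$. We use Supplementary Materials B and C with this value $\beta'$ and with $a^2=2D'\to\infty$. Since $a^2/r=2D'+R'$ and $|\mu_{I^c}|^2\le2(D-\tilde D)+o(1)$, condition (9) holds for the factors outside $I$.

Choose $b$ by Lemma 5 with $M=(1+\varepsilon)M_a$. Taking $z=z_+$ from Lemma 4(c) gives
$$\operatorname{err}(b)\to0,\qquad \|b\|^2\le Ce^{(1+\varepsilon)\Lambda(D',R')}.$$
By (19) and homogeneity, $\Lambda(D',R')+\tilde D\le(1+4\varepsilon)\Lambda(D,R)$. So, for $\varepsilon$ small in terms of $\gamma$,
$$e^{\tilde D+\varepsilon D}\|b\|^2\le Ce^{(1+7\varepsilon)\Lambda}\le N^{1-\gamma/2}. \tag{21}$$

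*The estimator.* Compute $W_i$ from the remaining units and the factors outside $I$, as in Supplementary Material C. Let $\hat\theta$ be $N^{-1}\sum_iV_iW_iU_i$, summed over the remaining units of all blocks and clipped to $[-1,1]$. Put $\hat\theta=0$ if any ingredient is undefined. By (2), the sum equals
$$\sum_iW_if_i+\sum_iW_i\{V_i\tau_i(B_i)-f_i\}+\sum_iV_iW_i\rho_i(B_i)A_i.$$

By Proposition 3, (20) and (21), the first sum has mean $N\theta_A+o(N)$ and variance $\tilde O(N^{2-\gamma/2})$. Here we use that blocks are independent and that only $o(N)$ units were set aside.

The terms of the second sum are independent and centered given the factors outside $I$. The third sum is centered given $B$, and its variance is controlled by the covariance bound on $(A_i)$. So both sums have mean zero and variance at most
$$2\sum_iEV_i^2\,EW_i^2=\tilde O(N^{2-\gamma/2}).$$
All bounds are uniform over the potential outcomes and the mechanisms. Hence $\sup E|\hat\theta-\theta_A|\to0$. ∎

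### Proof of Theorem 1(b)

It suffices to argue along subsequences. If $D\ge(1+\gamma/2)\log N$, Proposition 2 applies, because $\mathcal E_{\rm II}\ge\mathcal E_{\rm known}$. Otherwise
$$\beta\coth\beta\ge\frac{1+\gamma}{1+\gamma/2}.$$
Then $\beta$ is bounded away from zero, and the hypotheses of Proposition 4 hold.

Fix $\Delta>0$ and let
$$g^{\Delta}(x)=\int_{-\Delta}^{\Delta}\varphi(x-a_*-y)\,dy\in[0,1].$$
Let $g$ be the orthogonal projection of $g^\Delta$ onto the $\psi_l$ with $|l-M_{a_*}|\le2\varepsilon M_{a_*}$. For $|y|\le\Delta$ we have $M_{a_*+y}\sim M_{a_*}$. By Lemma 4(c) and Cauchy–Schwarz, the omitted coefficients of $\varphi(\cdot-a_*-y)$ have absolute sum $O(e^{-cD})$. Since $|\psi_l|\le\sqrt\lambda$, it follows that $\|g-g^\Delta\|_\infty\to0$. Multiply $g$ by a factor $1-o(1)$ so that $|g|\le1$.

We have $M_{a_*}=O(\log N)$, $\|g\|_2=O(1)$, and $\beta M_{a_*}=(1-\varepsilon+o(1))^2\Lambda$. By Lemma 4(a),
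$$Q(g)\le Ce^{-(1-2\varepsilon)\beta M_{a_*}}\le N^{-1-\varepsilon}$$
when $\varepsilon$ is small in terms of $\gamma$. Proposition 4 gives
$$\liminf\mathcal E_{\rm II}\ge\liminf\mathcal E_{\rm II}^*\ge Eg^\Delta(a_*+Z)=P(\sqrt2\,|Z|\le\Delta).$$
Let $\Delta\to\infty$. ∎

### Proof of Theorem 2

Let $\Xi=\max_{0\le\alpha\le1/2}\{\alpha\log N-\Psi(\alpha)\}$, so that $0\le\Xi\le\frac12\log N$. The hypotheses imply that $\beta$ is bounded away from zero, that $\beta=O(\log\log N)$, and that $D\beta\to\infty$. Since $D\cosh\beta=D+R/2$, formula (7) reads
$$\tfrac12\log S_a(e^{2\alpha\beta})=\frac{a^2}{2D}\Psi(\alpha)+O(1). \tag{22}$$

*Upper bound.* Let $\alpha$ attain the maximum. Then $\Psi(\alpha)\le\frac12\log N$. If $\alpha<\varepsilon$, then $\Xi\le\varepsilon\log N$, and the estimator $0$ has error at most $1\le N^\varepsilon e^{-\Xi}$.

Otherwise take $a^2=2(1+2\varepsilon)D$ with the same $\beta$, so that (9) holds with $n'=n$. Apply Lemma 5 with $M=(\log N)/\beta$ and $z=e^{2\alpha\beta}$. By (22), both $\operatorname{err}(b)$ and $\|b\|/\sqrt N$ are
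$$\tilde O\big(N^{-\alpha}e^{(1+2\varepsilon)\Psi(\alpha)}\big)=\tilde O(N^\varepsilon e^{-\Xi}).$$
By Proposition 3 and (2), the estimator $N^{-1}\sum_iW_iU_i$ has error $\tilde O(N^\varepsilon e^{-\Xi})$.

*Lower bound.* Take $a_*$ from Proposition 4, and let $u_l$ be the coefficients of $\varphi(\cdot-a_*)$. Let $\alpha\in[0,1/2]$ minimize $N^{-2\alpha}S_{a_*}(e^{2\alpha\beta})$, and put $z=e^{2\alpha\beta}$. Consider the probability distribution $u_l^2z^l/S_{a_*}(z)$ on the integers $l\ge0$, and let $\bar l$ be its mean.

Optimality of $\alpha$ gives $\beta\bar l=\log N$ if $0<\alpha<1/2$. It gives $\beta\bar l\ge\log N$ if $\alpha=0$, and $\beta\bar l\le\log N$ if $\alpha=1/2$. In each case
$$\min(1,e^{\beta\bar l}/N)=z^{\bar l}N^{-2\alpha}.$$
Also $\bar l=O(\log N)$; when $\alpha=0$, this follows from (8). Differentiating (8) shows that the variance of the distribution is $O(1+\bar l)$.

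By Chebyshev's inequality, some $l$ with $|l-\bar l|\le C\sqrt{\log N}$ has probability at least $c/\sqrt{\log N}$. Since $\beta\sqrt{\log N}=o(\log N)$, this $l$ satisfies
$$u_l^2\min(1,e^{\beta l}/N)\ge N^{-o(1)}N^{-2\alpha}S_{a_*}(z)\ge N^{-3\varepsilon}e^{-2\Xi}.$$
The last step uses (22), $a_*^2/(2D)\to(1-\varepsilon)^2$, and $\Psi(\alpha)\ge\alpha\log N-\Xi$.

Now take
$$g=\lambda^{-1/2}N^{-\varepsilon/2}\min(1,e^{\beta l}/N)^{1/2}\,\psi_l.$$
By Lemma 4(a), it satisfies the hypotheses of Proposition 4. Since $K\ge n\ge\sqrt N$, we obtain
$$\mathcal E_{\rm II}^*\ge cN^{-2\varepsilon}e^{-\Xi}-\tilde O(N^{-1/2}).$$

Finally, $\mathcal E^*_{\rm II}\ge cN^{-1/2}$. To see this, let the $Y_i(\pm1,\cdot)$ be constant in $x$, with independent fair binary values. The $N$ unobserved values are independent of the data, and each enters $\theta_A$ with coefficient $\pm1/N$.

Together, the last two bounds give $\mathcal E_{\rm II}^*\ge N^{-2\varepsilon-o(1)}e^{-\Xi}$. Since $\varepsilon$ is arbitrary, the upper and lower bounds prove the theorem. ∎
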